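# Certifying Deep SPI: How Many Successors Does a World Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep SPI (Delgrange, Avalos and Röpke, 2025) bounds the error of a policy update by a Wasserstein transition loss. This loss is not observable, so the algorithm and its PAC guarantee use a crude upper bound that stays positive even for a perfect stochastic model. We determine how far this step can be improved. With one successor per sampled state, it cannot be improved at all. With $k$ successors at each of $T\ge k$ states, the answer is governed by $n=k\min\{k,\lceil\log T\rceil\}$. For every discrete world model, we find the optimal error of a confidence bound, up to constants and the sampling term $T^{-1/2}$. Its worst case over $m$ latent states is $\Theta(\min\{1,\sqrt{m/n}\}+T^{-1/2})$. For isotropic Gaussian predictions, beating the crude bound on nearly perfect models takes exponentially many successors in the latent dimension. Finally, a value-aware loss removes the dependence on the latent space. It leaves a margin of order $n^{-1/2}$, which no safe method using these data can avoid.

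## 1 Introduction

*Safe policy improvement* (SPI) asks for evidence that a new policy is not much worse than the current one. Delgrange et al. (2025) give such a guarantee for policies improved inside a learned *world model*. Its error term depends on a reward loss and a transition loss, both averaged over the states that the current policy visits. Neither requires coverage of the state space.

Using the guarantee requires a bound on the transition loss. That loss compares two *distributions* at each state, while in a large environment the agent sees each state once. Deep SPI therefore substitutes the expected distance between one real and one imagined successor (their Lemma 2 and Theorem 5). The substitute charges the model for the randomness of the environment. One could hope to remove this charge with a better estimator, more data, or a simulator that replays each transition a few times.

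We quantify all three options.

1. Without replays, no valid confidence bound improves on the substitute.
2. With replays, we prove upper and lower bounds for general latent metrics. For discrete latent spaces, we obtain the optimal error for each individual model.
3. We identify the dependence on replays that remains when the transition loss is abandoned and any safe decision rule is allowed.

### 1.1 Related Work

**Losses for world models.** The losses come from DeepMDP (Gelada et al., 2019). The need for two successors is familiar from Bellman residuals (Baird, 1995), and Bellemare et al. (2017) showed that sampled Wasserstein losses have biased gradients. Value-aware losses are due to Farahmand et al. (2017); see Ariq and Ahmad (2026) for a recent use in comparing policies. Our lower bounds cover arbitrary statistics and any $k\le T$.

**Distribution-free inference.** Barber (2020) showed that a conditional probability cannot be certified precisely when covariates never repeat. Theorem 1 adapts that idea. Johnson et al. (2024) use pairs of responses to get around the obstruction. Hiding a state's type from independent transitions, as in Theorem 4, also appears in Foster et al. (2022).

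**Polynomial methods.** For a *single* unknown distribution, the best estimators of $\ell_1$ distance turn $k$ samples into $k\log k$ (Valiant and Valiant, 2011; Jiao et al., 2018). Canonne et al. (2022) study tolerant testing, and Niles-Weed and Rigollet (2022) prove a Wasserstein lower bound. For a *population of coins*, Tian et al. (2017) and Vinayak et al. (2019) learn the law of the biases at rates $1/k$ and $1/\sqrt{k\log T}$, so our quantity $n$ already appears there. Our estimator follows the local polynomial method of Jiao et al.

The main new ingredients are the lower bounds for populations of distributions on arbitrary spaces. Standard moment-matching arguments use approximately normalized probability vectors, whereas unlimited data require exact matching on the simplex. We obtain it by stick-breaking, in one case using the regenerative structures of Gnedin and Pitman (2005). The limit $T\to\infty$ is related to the $\widetilde\Omega(\sqrt m)$ approximate-degree bound of Bun et al. (2018) for distance from uniformity.

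## 2 Background

**Environments and world models.** An environment $\mathcal M$ is an MDP with a standard Borel state space, finitely many actions, kernel $P$ and discount $\gamma$. An encoder $\phi$ maps states to a complete separable metric space $(\bar{\mathcal S},\bar d)$. This space carries a world model $\bar{\mathcal M}$ with kernel $\bar P$. The rewards $R,\bar R$ lie in $[0,1]$, and $\rho$ denotes the discounted return.

Episodes end in a reset state that leads to the initial state, and $\phi$ maps these two states to their latent counterparts. The behavioral policy $\pi_b=\bar\pi_b\circ\phi$ has finite average episode length $\mathrm{AEL}$ and stationary state-action law $\xi$. Write
$$p_{s,a}=\phi_\sharp P(\cdot\mid s,a),\qquad q_{s,a}=\bar P(\cdot\mid\phi(s),a).$$
The losses are
$$L_R=\mathbb E_\xi|R(s,a)-\bar R(\phi(s),a)|,\qquad L_P=\mathbb E_\xi\,\mathcal W(p_{s,a},q_{s,a}),$$
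where $\mathcal W$ is the 1-Wasserstein distance. A latent space is *discrete* if it is finite and distinct points are at distance one. Then $\mathcal W$ is total variation (TV).

**The Deep SPI bound.** Let $\gamma>1/2$ and $1<C<1/\gamma$. Let $\bar\pi$ have importance ratios in $[2-C,C]$ relative to $\bar\pi_b$, and let both latent value functions be $K_V$-Lipschitz. Theorem 3 of Delgrange et al. gives
$$\rho(\bar\pi\circ\phi,\mathcal M)-\rho(\pi_b,\mathcal M)\ \ge\ \rho(\bar\pi,\bar{\mathcal M})-\rho(\bar\pi_b,\bar{\mathcal M})-\zeta,\tag{1}$$
$$\zeta=\Lambda\,(L_R/\gamma+K_VL_P),\qquad \Lambda=\mathrm{AEL}\Big(\frac1{1/C-\gamma}+\frac1{1-\gamma}\Big).$$
Their observable upper bound on $L_P$ is
$$L^{\rm crude}=\mathbb E_\xi\,\mathbb E_{z\sim p_{s,a},\,z'\sim q_{s,a}}\bar d(z,z').$$

**Certificates.** The data consist of $T$ independent pairs $(s_t,a_t)\sim\xi$, each with its reward and $k$ independent successors. The PAC theorem of Delgrange et al. has $k=1$. The encoder, model and policies are fixed before the data are drawn. Throughout, $T\ge\max\{2,k\}$, $0<\delta\le1/4$, and
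$$n=k\min\{k,\lceil\log T\rceil\}.$$
A **certificate** is a possibly randomized statistic $U$ such that $\mathbb P(U\ge L_P)\ge1-\delta$ in every environment.

**Sampling error of a prediction.** Let $\hat q_N$ be the empirical law of $N$ independent draws from $q$. Define
$$w_N(q)=\mathbb E\,\mathcal W(\hat q_N,q),\qquad \bar w_N=\mathbb E_\xi\,w_N(q_{s,a}).$$
We assume $\bar w_1<\infty$, so $\bar w_N$ decreases to zero. Since $z\mapsto\mathbb E_{z'\sim q}\bar d(z,z')$ is 1-Lipschitz, $L^{\rm crude}\le L_P+\bar w_1$.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Subscripts on $O(\cdot)$ show any other dependence.

## 3 The Clone Saga: Two Worlds, One Dataset

Suppose the model predicts a fair coin toss at some latent state. In one world, the toss is fair at every underlying state, and the model's loss there is zero. In another, the outcome is determined by a fine detail that the encoder discards, and the loss is $1/2$. If no detail is seen twice, the two worlds produce the same data. A certificate must cover the second world, so it overcharges the first.

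To make this general, attach to each state a **tag** in $[0,1)$. Tags are visible in the data, redrawn uniformly at each step, and ignored by the encoder. The initial and reset states carry no tag. In all lower bounds we assume that transitions out of these two states are deterministic before tags are added; one extra initial step ensures this. Let $\mathcal M^+$ be $\mathcal M$ with tags that affect nothing.

**Theorem 1 (The crude bound is optimal).** *Let $k=1$. For every environment $\mathcal M$, every world model and every $T$, each certificate satisfies*
$$\mathbb P_{\mathcal M^+}\big(U\ge L^{\rm crude}\big)\ge1-\delta.$$
*The same holds for certificates computed from trajectories of total length $T$.*

For example, take a perfect discrete model and the generic constant $K_V=1/(1-\gamma)$. The certified value of $\zeta$ exceeds the whole range of returns as soon as $\bar w_1>(1-\gamma)/(2\,\mathrm{AEL})$.

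A second successor separates the two worlds above, because only a random toss can disagree with itself. The harder task is to certify a model that is *nearly* perfect. To study it, call an environment a **clone** of $\bar{\mathcal M}$ if:

- its states are tagged latent states, and its rewards are $\bar R$;
- the law of its next latent state, averaged over the current tag, is $\bar P$.

All clones have the same $\xi$ and the same $\bar w_N$. They all have $L_R=0$ and $L^{\rm crude}=\bar w_1$, but their values of $L_P$ differ.

**Roadmap.** Section 4 treats general latent metrics, and Section 5 gives the sharp answer for discrete ones. Section 6 returns to the decision of whether to accept an update. All proofs are in the appendices.

## 4 One More Draw: What Repeated Successors Buy

The obvious use of $k$ successors is to substitute their empirical law for $p_{s,a}$. This charges a perfect model $\bar w_k$. Combining information across states allows $k$ to be replaced by $n$, which can be as large as $k^2$.

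**Theorem 2 (General latent metrics).**

*(a) Suppose $\bar{\mathcal S}$ has diameter at most one and is covered by $m\ge2$ balls of radius $h$. There is a certificate such that, in every environment, with probability at least $1-\delta$,*
$$L_P\le U\le O_\delta(\log m)\,\big(L_P+\bar w_n+h+T^{-1/2}\big).$$

*(b) There is an absolute constant $c$ with the following property. Fix any world model, let $0<\varepsilon\le1/4$, and put $M=\lceil c\,n\,\varepsilon^{-1}\log(1/\varepsilon)\rceil$. For every certificate there is a clone in which*
$$L_P\le2\varepsilon\,\bar w_1\qquad\text{and}\qquad\mathbb P\big(U\ge(1-2\varepsilon)\,\bar w_M\big)\ge1-\delta-T^{-20}.$$
*If $\bar{\mathcal S}\subseteq[0,1]^d$ is Euclidean and $d\ge3$, the clone can also be chosen with $L_P=O_d(\varepsilon^{1-1/d}n^{-1/d})$.*

**High-dimensional predictions.** Let $q$ be Gaussian with covariance $\sigma^2I_d$, so that $w_1(q)\asymp\sigma\sqrt d$. For independent draws $z,z_1,\dots,z_M$ from $q$, Gaussian concentration gives
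$$w_M(q)\ge\mathbb E\min_{i\le M}|z-z_i|\ge w_1(q)-2\sigma\sqrt{\log M}.$$
Suppose all nondeterministic predictions have this form, and $k=e^{o(d)}$. Let $\varepsilon$ tend to zero slowly. Part (b) gives a clone whose true loss is $o(L^{\rm crude})$, while the certificate reports at least $(1-o(1))L^{\rm crude}$. **The crude bound thus remains asymptotically optimal with subexponentially many successors**, however large $T$ is.

**Fixed dimension.** Let $d\ge3$. Suppose that, with positive $\xi$-probability, the prediction has a component with a density on $[0,1]^d$. Then $\bar w_N$ has order $N^{-1/d}$ (Dudley, 1969).

Consider a guarantee $U\le\lambda L_P+\sigma$ with $\lambda\ge1$, holding with probability $1-\delta$. Taking $\varepsilon$ to be a small multiple of $\lambda^{-4}$ in (b) forces $\sigma$ to have order at least $n^{-1/d}/\lambda^2$. Part (a) attains $\lambda=O(\log n)$ and $\sigma=O((n^{-1/d}+T^{-1/2})\log n)$. With unlimited data, and allowing logarithmic factors in both terms, the optimal rate is therefore $k^{-2/d}$.

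## 5 The Ultimate Certificate: Discrete Latent Spaces

The PAC theorem of Delgrange et al. concerns discrete latent spaces. Here all logarithmic losses can be removed.

**Theorem 3 (Optimal certificates).** *Fix any world model with a discrete latent space.*

*(a) There is a certificate such that, in every environment, with probability at least $1-\delta$,*
$$L_P\le U\le L_P+O_\delta\big(\bar w_n+T^{-1/2}\big).$$

*(b) There are absolute constants $c,c'>0$ such that, for every $0<\eta\le c$ and every certificate, some clone satisfies*
$$L_P\le c'\eta^2\,\bar w_n\qquad\text{and}\qquad\mathbb P\big(U\ge c\,\eta\,\bar w_n\big)\ge1-\delta-T^{-20}.$$

In words, the unavoidable overcharge is the error the model would make in estimating *its own predictions* from $n$ samples. Allowing a constant factor does not change this. Taking $\eta\asymp1/\lambda$ shows that a guarantee $U\le\lambda L_P+\sigma$ requires $\sigma\gtrsim\bar w_n/\lambda$.

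**Corollary 1 (Minimax rate).** *Let $m\ge3$ and $\delta=1/4$. Let $\sigma^*$ be the infimum of the numbers $\sigma$ for which some certificate has $\mathbb P(U\le L_P+\sigma)\ge3/4$, for all environments and all models with $m$ discrete latent states. Then*
$$\sigma^*\asymp\min\left\{1,\ \sqrt{\frac{m}{k\min\{k,\log T\}}}\right\}+\frac1{\sqrt T}.$$

A small error $\sigma$ thus needs $k\gtrsim\sqrt m/\sigma$ even with unlimited data. It also needs $k\gtrsim m/(\sigma^2\log T)$. For scale, the discrete latent space used by Delgrange et al. on Atari has $m=32^{32}$, so $\sqrt m=2^{80}$.

**Remark 1 (Training losses).** For $T\ge e^k$, the two random laws in the proof of (b) have exactly the same moments up to degree $k$. Together with Lemma 4, this shows that the best uniform approximation of $p\mapsto\mathrm{TV}(p,q)$ by a polynomial of degree $k$ has error $\Theta(w_{k^2}(q))$. In particular, any loss on $k$ successors whose mean always dominates $\mathrm{TV}(p,q)$ exceeds it by this order at some $p$.

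## 6 Homecoming: Back to Safe Policy Improvement

The loss $L_P$ is only a means of proving (1). We now allow any method. Call a rule **safe** if it accepts $\bar\pi$ with probability at most $\delta$ in every environment where $\bar\pi\circ\phi$ has a lower return than $\pi_b$.

**Theorem 4 (The necessary margin).** *Fix $\gamma>1/2$ and $1<C<1/\gamma$.*

*(a) Suppose $\mathrm{AEL}$ is known. For every latent space there is a statistic $\hat\zeta$ such that, with probability at least $1-\delta$, inequality (1) holds with $\hat\zeta$ in place of $\zeta$, and*
$$\hat\zeta\le\zeta+\frac{\Lambda}{1-\gamma}\,O_\delta\big(n^{-1/2}+T^{-1/2}\big).$$

*(b) There is $c_{\gamma,C}>0$ such that, for all $k$ and $T$, there is a five-state discrete model, with policies $\bar\pi_b,\bar\pi$ as in (1), whose predicted gain is $G\ge c_{\gamma,C}\,n^{-1/2}$ and for which the following holds. For every safe rule there is a clone in which the true gain is $G$ and $\zeta\le G/2$, yet the rule accepts with probability at most $\delta+T^{-20}$.*

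Part (a) tests the predictions only against the two latent value functions, so the size of the latent space disappears. Part (b) shows that the remaining term $n^{-1/2}$ is necessary. In that clone, (1) with the true losses proves that the update is an improvement, but no safe rule can reliably confirm it from the data.

Part (b) uses the independence of the sampled transitions. Complete episodes allow returns to be certified by importance sampling (Thomas et al., 2015). By Theorem 1, they still give no better certificate for $L_P$.

## 7 Conclusion and Future Work

The crude Wasserstein bound in Deep SPI is the best certificate available from single successors. Replaying each transition $k$ times is worth $k\min\{k,\log T\}$ samples from the model's prediction. For discrete models this holds up to constants, model by model. A value-aware certificate avoids the dependence on the latent space and has the optimal dependence on $k$.

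Two questions remain. We do not know whether the factor $\log m$ in Theorem 2(a) can be removed for Euclidean spaces. Our hard environments also depend irregularly on their tags, and known smoothness of the true dynamics may permit better certificates.

# Appendix

## A Hiding Randomness in Tags

A *splitting* of an environment is a measurable family of next-state laws $P_v(\cdot\mid s,a)$, indexed by $v\in[0,1)$, with $\int P_v\,dv=P$. Its *loss* is
$$\mathbb E_\xi\int\mathcal W\big(\phi_\sharp P_v(\cdot\mid s,a),\,q_{s,a}\big)\,dv.$$
Its *ideal data* are generated as follows. Each of the $T$ samples receives a fresh, unobserved, uniform $v$, and its $k$ successors are drawn from $P_v$. All tags are independent noise.

**Lemma 1.** *Suppose two splittings have losses $L^0,L^1$, and their ideal data are within $\tau'$ in TV. For every certificate and every $\tau''>\tau'$, there is a tagged environment built from the first splitting in which*
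$$L_P=L^0\qquad\text{and}\qquad\mathbb P(U\ge L^1)\ge1-\delta-\tau''.$$
*If the environment being split is $\bar{\mathcal M}$, this tagged environment is a clone.*

*Proof.* Divide $[0,1)$ into $N$ equal intervals, and draw independent uniform shifts $\omega_0,\dots,\omega_{N-1}$. Define
$$v(u)=Nu+\omega_{\lfloor Nu\rfloor}\pmod 1.$$
At the tagged state $(s,u)$, draw the successor from $P_{v(u)}(\cdot\mid s,a)$ and give it a fresh tag.

For every fixed $\omega$, the variable $v(u)$ is uniform when $u$ is. Under any latent policy, the untagged process therefore keeps its original law. The stationary law is $\xi$ with an independent uniform tag, and $L_P$ equals the loss of the splitting.

Now average over $\omega$. If the $T$ starting tags lie in distinct intervals, their values $v(u_t)$ are independent, uniform, and independent of the tags. The averaged law of the data is thus within $T^2/N$ of the ideal law.

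The certificate is valid in every environment built from the second splitting. Hence $\mathbb P(U\ge L^1)\ge1-\delta-\tau'-2T^2/N$ on average over those built from the first. Take $N$ large and choose a suitable $\omega$. ∎

**Proof of Theorem 1.** Take $P_v=P$ as the first splitting. Every environment built from it is $\mathcal M^+$. For the second, write $P(\cdot\mid s,a)$ as the law of $F(s,a,v)$ with $v$ uniform, and take $P_v=\delta_{F(s,a,v)}$. Its loss is $L^{\rm crude}$. For $k=1$ the two ideal laws coincide. Apply Lemma 1 and let $\tau''\to0$.

For trajectories, reveal each shift when its interval is first visited. The same coupling succeeds until an interval is repeated, which has probability at most $T^2/N$. ∎

## B Indistinguishable Coins

Put $\Omega=16\sqrt n$ and $\tau=T^{-29}$. Call two random biases $X^0,X^1\in[0,1]$ *twins* if the laws of $k$ tosses, made after drawing the bias once, are within $\tau$ in TV. Applying the same affine map from $[0,1]$ to itself to both biases preserves this property, because the new tosses can be simulated from the old ones.

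**Lemma 2.** *There is an absolute constant $c_0\ge1$ such that, for each $0<\eta\le1$, there are symmetric random variables $Y^0,Y^1$ with*
$$\mathbb E\big[(1+|Y^0|^2)\mathbf 1\{Y^0\ne0\}\big]\le c_0\eta^2,\qquad\mathbb P(|Y^1|\ne\eta)\le c_0\eta^2.$$
*For every $\theta$, the biases $\sin^2(\theta+Y^b/\Omega)$, $b=0,1$, are twins with equal means. If $n=k^2$, their laws of $k$ tosses are identical.*

*Proof.* Fix a real, even Schwartz function $K$ with $\int K(y)e^{ity}dy=1$ for $|t|\le1$. Let
$$\kappa(y)=\tfrac12\big(K(y+\eta)+K(y-\eta)\big)-K(y).$$
Taylor's formula gives $\int(1+y^2)|\kappa(y)|\,dy\le c_0\eta^2$. On $[-1,1]$, the Fourier transform of $\kappa$ is $\cos(\eta t)-1$. The positive measures
$$\delta_0+\kappa_+(y)\,dy\qquad\text{and}\qquad\tfrac12(\delta_\eta+\delta_{-\eta})+\kappa_-(y)\,dy$$
therefore have equal Fourier transforms on $[-1,1]$. In particular they have the same mass, which is at least one. Normalize them to obtain the laws of $Y^0$ and $Y^1$. The two displayed bounds follow.

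Fix an event about $k$ tosses, and let $g(\theta)$ be its probability under bias $\sin^2\theta$. This is a trigonometric polynomial with even frequencies $|\nu|\le2k$. For complex arguments,
$$|g(\theta+iy)|\le\big(|\sin(\theta+iy)|^2+|\cos(\theta+iy)|^2\big)^k=(\cosh2y)^k\le e^{2ky^2}.$$
Shifting the contour by $|\nu|/(4k)$ gives $|\hat g_\nu|\le e^{-\nu^2/(8k)}$.

Frequencies $|\nu|\le\Omega$ contribute equally to $\mathbb E\,g(\theta+Y^b/\Omega)$ for both values of $b$. If $n=k^2$, there are no other frequencies. Otherwise $\Omega^2/(8k)\ge32\log T$, and the remaining ones contribute a difference of at most $4kT^{-32}\le\tau$. The means agree because $\sin^2$ has only the frequencies $0$ and $\pm2$. ∎

For $x\le1/2$, define $\psi_n(x)=\min\{x,\sqrt{x/n}\}$, and set $\psi_n(1-x)=\psi_n(x)$. Every set $A$ satisfies
$$\tfrac12\psi_n(q(A))\le\mathbb E|\hat q_n(A)-q(A)|\le2\psi_n(q(A)).\tag{2}$$
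To see this, let $x=q(A)\le1/2$. If $x<1/n$, the middle term equals $2x(1-x)^n$. Otherwise it lies between $\sqrt{x(1-x)/(2n)}$ and $\sqrt{x(1-x)/n}$ (Berend and Kontorovich, 2013).

**Lemma 3.** *Let $c_0\eta^2\le1/2$ and $0<x\le1/2$. There are twins with mean $x$ such that*
$$\mathbb E|X^0-x|\lesssim\eta^2\psi_n(x),\qquad\mathbb E|X^1-x|\gtrsim\eta\,\psi_n(x).$$
*For $x=1/2$, both can be taken symmetric about $1/2$.*

*Proof.* First let $x\ge1/(2n)$, so that $\psi_n(x)\asymp\sqrt{x/n}$. With $y=Y^b/\Omega$, write
$$X^b=\sin^2(\theta+y)=\sin^2\theta+\cos2\theta\,\sin^2y+\tfrac12\sin2\theta\,\sin2y.$$
The last term has mean zero. The common mean is at most $\Omega^{-2}\le x/2$ at $\theta=0$, and equals $1/2$ at $\theta=\pi/4$. Choose $\theta\in[0,\pi/4]$ so that it equals $x$, taking $\theta=\pi/4$ when $x=1/2$. Then $x/2\le\sin^2\theta\le x$, so $\sqrt x\le\sin2\theta\le2\sqrt x$. It follows that
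$$\mathbb E|X^0-x|\le\frac{2\sqrt x\,\mathbb E|Y^0|}{\Omega}+\frac{2\,\mathbb E|Y^0|^2}{\Omega^2}\lesssim\eta^2\sqrt{x/n}.$$
Each of the events $Y^1=\pm\eta$ has probability at least $1/4$. The corresponding values of $X^1$ differ by $\sin2\theta\,\sin(2\eta/\Omega)\gtrsim\eta\sqrt{x/n}$. This gives the second bound.

For $x<1/(2n)$, multiply the twins with mean $1/(2n)$ by $2nx$. ∎

## C Lower Bounds: Proofs

For each prediction $q$, we construct two random laws $p^0,p^1$ with mean $q$. Generating each from one uniform variable $v$ gives two splittings of $\bar{\mathcal M}$. We will show that their laws of $k$ successors are within $2k^2\tau$. The ideal data are then within $2k^2T\tau\le T^{-25}$, so Lemma 1 applies with $\tau''=T^{-20}$. Deterministic predictions are left unchanged.

### Proof of Theorem 2(b)

**Construction.** Choose $\eta$ with $c_0\eta^2=\varepsilon$, and let $N_0\ge n/\varepsilon$ be a large integer. By Lemma 2,
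$$X^b=\frac1{N_0}+\Big(1-\frac1{N_0}\Big)\sin^2(Y^b/\Omega)$$
are twins. They satisfy
$$\mathbb P(X^0\ne1/N_0)\le\varepsilon,\qquad\mathbb EX^0\le2\varepsilon/n,\qquad\mathbb P(X^1=x_1)\ge1-\varepsilon$$
for some $x_1\gtrsim\varepsilon/n$.

Fix $b$. Draw independent $\beta_1,\beta_2,\dots$ from the law proportional to $x^{-1}\mathbb P(X^b\in dx)$. Independently, draw $z_1,z_2,\dots$ from $q$. Set
$$\alpha_i=\beta_i\prod_{j<i}(1-\beta_j),\qquad p^b=\sum_i\alpha_i\delta_{z_i}.$$
Since $\beta_i\ge1/N_0$, the weights sum to one, and $\mathbb Ep^b=q$. For bounded $g$, summing a geometric series gives
$$\mathbb E\sum_i\alpha_i\,g(\beta_i)=\frac{\mathbb E[\beta_1g(\beta_1)]}{\mathbb E\beta_1}=\mathbb E\,g(X^b).\tag{3}$$

**Indistinguishability.** Generate the $k$ successors in rounds. In round $i$, each unassigned successor is assigned to $z_i$ with probability $\beta_i$. When $j$ successors remain, the next nonempty group has size $l$ with probability proportional to
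$$\binom jl\,\mathbb E\big[(X^b)^{l-1}(1-X^b)^{j-l}\big]=\frac jl\,\mathbb P\big(\mathrm{Bin}(j-1,X^b)=l-1\big).$$
These numbers sum to at least one. Between $b=0$ and $b=1$, they differ by at most $2k\tau$ in $\ell_1$. The normalized laws are therefore within $2k\tau$ in TV.

There are at most $k$ groups. Given their sizes, their members are chosen uniformly, and their values are independent draws from $q$. The laws of the successors are thus within $2k^2\tau$.

**The loss for $b=1$.** Let $\|\cdot\|$ be the Kantorovich–Rubinstein norm, and put $e_i=\delta_{z_i}-q$. The $e_i$ are independent, identically distributed and centered, and $\mathcal W(p^b,q)=\|\sum_i\alpha_ie_i\|$.

Condition on the $\beta_i$, and let $I$ contain the first $M$ indices with $\beta_i=x_1$. By Jensen's inequality, deleting the other terms and averaging over permutations of $I$ can only lower the expected norm. That expectation is therefore at least $w_M(q)\sum_{i\in I}\alpha_i$.

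By (3), the indices with $\beta_i=x_1$ have expected total weight at least $1-\varepsilon$. Those outside $I$ have total weight at most $(1-x_1)^M\le\varepsilon$, provided $c$ is large enough. Hence
$$\mathbb E\,\mathcal W(p^1,q)\ge(1-2\varepsilon)\,w_M(q).$$

**The loss for $b=0$.** First consider the indices with $\beta_i=1/N_0$. Their weights are at most $1/N_0$ and sum to at most one. Such a weight vector is a limit of convex combinations of vectors that equal $1/N_0$ on at most $N_0$ indices and vanish elsewhere. By convexity and Jensen's inequality, these terms contribute at most $w_{N_0}(q)$.

By (3), the remaining weights have expected sum at most $\varepsilon$, so they contribute at most $\varepsilon w_1(q)$. The loss is thus at most $\bar w_{N_0}+\varepsilon\bar w_1$. This is at most $2\varepsilon\bar w_1$ for large $N_0$.

**The Euclidean case.** We use the dyadic transport bound (see Weed and Bach, 2019). For measures $\mu,\mu'$ of equal mass $A$ on $[0,1]^d$ and any $J\ge0$,
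$$\|\mu-\mu'\|\le O_d(1)\Big(2^{-J}A+\sum_{j=1}^J2^{-j}\sum_{Q}|\mu(Q)-\mu'(Q)|\Big),$$
where the inner sum ranges over dyadic cubes of side $2^{-j}$.

Apply this to the remaining weights. By (3), $\mathbb E\sum_i\alpha_i^2\le\mathbb E\sum_i\alpha_i\beta_i=\mathbb EX^0\le2\varepsilon/n$. Cauchy–Schwarz bounds the expected inner sum by $2^{jd/2}\sqrt{2\varepsilon/n}$. For $d\ge3$, the total contribution is
$$O_d\big(2^{-J}\varepsilon+2^{J(d/2-1)}\sqrt{\varepsilon/n}\big).$$
If $\varepsilon n\ge1$, choose $2^J\asymp(\varepsilon n)^{1/d}$ to obtain $O_d(\varepsilon(\varepsilon n)^{-1/d})$. Otherwise the trivial bound $O_d(\varepsilon)$ suffices. Finally, take $N_0$ large enough to absorb $\bar w_{N_0}$, and apply Lemma 1. ∎

### Proof of Theorem 3(b)

**Choosing blocks.** List the atoms of $q$ in decreasing order of mass, $q_1\ge q_2\ge\cdots$. The empirical deviation at the first atom is at most the sum of the other deviations. Thus (2) gives
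$$w_n(q)\asymp\sum_{j\ge2}\psi_n(q_j).$$
Keep the atoms of positive mass in even positions. They have total mass at most $1/2$ and carry at least half of this sum.

Starting from these singletons, repeatedly merge two blocks whose masses are both at most $1/(2n)$. Merging preserves the sum, since $\psi_n$ is linear in this range. We obtain disjoint blocks $A_1,\dots,A_J$ with
$$J\le n+1,\qquad\sum_iq(A_i)\le\tfrac12,\qquad\sum_i\psi_n(q(A_i))\asymp w_n(q).$$

**Construction.** Put $r_i=1-\sum_{j<i}q(A_j)$ and $x_i=q(A_i)/r_i$. Since $r_i\ge1/2+q(A_i)$, we have $x_i\le1/2$ and $\psi_n(x_i)\asymp\psi_n(q(A_i))$.

Independently for each $i$, draw $X_i^b$ with mean $x_i$ from Lemma 3. Define $p^b$ by the following sampling procedure. Toss coins with biases $X_1^b,\dots,X_J^b$. If the first head occurs at $i$, draw from $q(\cdot\mid A_i)$. If there is no head, draw from $q$ conditioned on lying outside all blocks.

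With the biases $x_i$, this procedure samples from $q$. Independence therefore gives $\mathbb Ep^b=q$. The $k$ successors can be generated from $k$ tosses of each coin, so their two laws are within $J\tau\le2k^2\tau$.

**The losses.** Coupling each coin with one of bias $x_i$ gives
$$\mathbb E\,\mathrm{TV}(p^0,q)\le\sum_i\mathbb E|X_i^0-x_i|\lesssim\eta^2w_n(q).$$
In the other direction, $\mathbb E[p^1(A_i)\mid X_i^1]=r_iX_i^1$. By Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(p^1,q)\ge\tfrac12\sum_i\mathbb E|p^1(A_i)-q(A_i)|\ge\tfrac12\sum_ir_i\,\mathbb E|X_i^1-x_i|\gtrsim\eta\,w_n(q).$$
Average over $\xi$ and apply Lemma 1. ∎

### Proof of Theorem 4(b)

**The model.** Take the symmetric twins of Lemma 3 with $x=1/2$. Write $\mu_b=\mathbb E|X^b-1/2|$, so that $\mu_0\lesssim\eta^2/\sqrt n$ and $\mu_1\gtrsim\eta/\sqrt n$. The model has two actions and the cycle
$$\bar s_I\to z\to\{z^+,z^-\}\to\bar s_{\rm reset}\to\bar s_I.$$
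Its transitions ignore the action, and the two branches are equally likely. The state $z^+$ pays $1$. Action $1$ at $\bar s_I$ pays $\gamma^2\mu_1$. All other rewards are zero.

Let $\bar\pi_b$ be uniform. Let $\bar\pi$ differ from it only by playing action $1$ at $\bar s_I$ with probability $C/2$. The predicted gain is
$$G=\frac{(C-1)\gamma^2\mu_1}{2(1-\gamma^4)}.$$
Split the transition at $z$ by letting the probability of $z^+$ be the $v$-quantile of $X^b$.

**A helpful update.** Every clone built from $X^0$ has true gain $G$, with $L_R=0$ and $L_P=\mu_0/4$. Here $\mathrm{AEL}=4$, and we may take $K_V=1/(1-\gamma)$. Thus $\zeta/G=O_{\gamma,C}(\eta)$. Fix $\eta$, depending only on $\gamma$ and $C$, so that $\zeta\le G/2$.

**A harmful update.** In the environments built from $X^1$, change how tags are drawn on leaving the initial state. Action $1$ draws uniformly from $\{u:v(u)<1/2\}$, and action $0$ draws uniformly from the complement. The uniform behavioral policy still produces uniform tags, so $\xi$ is unchanged.

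By symmetry, action $1$ now leads to $z^+$ with probability $1/2-\mu_1$, and action $0$ with probability $1/2+\mu_1$. Their values differ by $\gamma^2\mu_1-2\gamma^2\mu_1$. The true gain is therefore $-G$, and a safe rule accepts with probability at most $\delta$.

**Indistinguishability.** To draw one of the modified tags, choose an interval $i$ uniformly, choose $v$ uniformly in the required half, and use relative position $v-\omega_i\pmod 1$ within the interval. If $\omega_i$ is used nowhere else, this position is uniform and independent of the other data.

The data contain at most $T(k+1)$ tags. After averaging over shifts, their law is therefore within $T^2(k+1)^2/N$ of the ideal law for $X^1$. That law is within $T\tau$ of the ideal law for $X^0$. For large $N$, the rule accepts with probability at most $\delta+T^{-20}$ in some clone built from $X^0$. ∎

## D Upper Bounds and the Minimax Rate: Proofs

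Put $k'=\max\{1,\lfloor k/2\rfloor\}$.

**Lemma 4.** *Fix $x_0\in[0,1]$. Observe $k$ tosses with unknown bias $x$, and let $\tilde x$ be the frequency of heads in the last $k'$. There is a statistic $\ell=\pm(\tilde x-x_0)+Z$, with a data-dependent sign, such that for all $x$,*
$$\big|\mathbb E\ell-|x-x_0|\big|\lesssim\psi_n(x_0),\qquad(\mathbb EZ^2)^{1/2}\lesssim T^{1/4}\psi_n(x_0).$$

*Proof.* Exchanging heads and tails if necessary, assume $x_0\le1/2$. Let
$$D=\max\{1,\min\{k',\lfloor(\log T)/40\rfloor\}\},$$
so that $k'D\asymp n$. If $x_0\le1/(k'D)$, take $\ell=\tilde x-x_0$. Its bias is at most $2x_0\lesssim\psi_n(x_0)$. This covers $k=1$. Otherwise put
$$\psi=\sqrt{x_0/(k'D)}\asymp\psi_n(x_0),\qquad\Delta=\sqrt{x_0D/k'}+D/k'\le2D^2\psi.$$
We estimate $f(x)=(x_0-x)_+$ and use the identity $|x-x_0|=2f(x)+x-x_0$.

*Approximation.* Let $a=\max\{0,x_0-400\Delta\}$ and $b=x_0+400\Delta$. The even periodic function $t\mapsto f(a+(b-a)\sin^2(t/2))$ has Lipschitz constant at most
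$$\sqrt{(x_0-a)(b-a)}\lesssim\sqrt{\min\{x_0,\Delta\}\,\Delta}\lesssim D\psi.$$
By Jackson's theorem, an even, $2\pi$-periodic, $L$-Lipschitz function is within $O(L/D)$ of a cosine polynomial of degree $D$. Hence some polynomial $Q$ of degree at most $D$ satisfies $|Q-f|\lesssim\psi$ on $[a,b]$.

Write $Q(y)=\sum_jc_j((y-x_0)/\Delta)^j$. A polynomial of degree $D$ bounded by one on $[0,1]$ is bounded by $6^D$ on the unit circle, by Bernstein's ellipse inequality. Since $f$ vanishes on $[x_0,x_0+\Delta]$, Cauchy's estimate gives $\sum_j|c_j|\lesssim12^D\psi$.

*Estimating the polynomial.* Let $H_i\in\{0,1\}$ denote the last $k'$ tosses. Let $u_j$ be the average of $\prod_{i\in I}(H_i-x_0)$ over sets $I$ of size $j$. Then $\mathbb Eu_j=(x-x_0)^j$. Expanding in the orthogonal products of the variables $H_i-x$ gives, for $j\le D$,
$$\mathbb Eu_j^2=\sum_{i=0}^j\binom ji^2\binom{k'}i^{-1}(x(1-x))^i(x-x_0)^{2(j-i)}\le\big((x-x_0)^2+Dx/k'\big)^j.$$
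The inequality uses $\binom ji/\binom{k'}i\le(D/k')^i$.

Put $r=\max\{200,|x-x_0|/(2\Delta)\}$. Then $Dx/k'\le(1+2r)\Delta^2$, so $\mathbb Eu_j^2\le(3r\Delta)^{2j}$. The statistic $\hat Q=\sum_jc_ju_j/\Delta^j$ therefore satisfies
$$\mathbb E\hat Q=Q(x),\qquad(\mathbb E\hat Q^2)^{1/2}\lesssim(36r)^D\psi.\tag{4}$$

*Choosing a branch.* Let $\hat x$ be the frequency of heads in the first $k'$ tosses, which are independent of the last $k'$. Define
$$\hat f=\begin{cases}x_0-\tilde x&\text{if }\hat x<x_0-200\Delta,\\ \hat Q&\text{if }|\hat x-x_0|\le200\Delta,\\ 0&\text{otherwise.}\end{cases}$$
Set $\ell=2\hat f+\tilde x-x_0$. This has the required form, with $Z=2\hat Q$ in the middle branch and $Z=0$ elsewhere.

Let $\mathcal B$ be the event $|\hat x-x|\ge r\Delta$. Bernstein's concentration inequality and $r\ge200$ give
$$\mathbb P(\mathcal B)\le2\exp\Big(-\frac{k'r^2\Delta^2}{2x+r\Delta}\Big)\le2e^{-rD/7}\le2(36r)^{-2D}.\tag{5}$$
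Outside $\mathcal B$, the first branch is chosen only if $x<x_0$, and the last only if $x>x_0$. The middle branch is chosen only if $r=200$, in which case $x\in[a,b]$. The conditional bias is thus $O(\psi)$. On $\mathcal B$, it is $O(|Q(x)|+r\Delta)=O((36r)^D\psi)$. By (5), the overall bias is $O(\psi)$.

If $r>200$, the middle branch is contained in $\mathcal B$, so (4) and (5) give $\mathbb EZ^2\lesssim\psi^2$. If $r=200$, then (4) gives $(\mathbb EZ^2)^{1/2}\lesssim7200^D\psi\lesssim T^{1/4}\psi$. ∎

**Lemma 5.** *Let $\Phi(p,q)=\sum_Ac_A|p(A)-q(A)|$ be a finite sum with $c_A\ge0$, and suppose $\Phi\le B$. There is a statistic $U$ such that, with probability at least $1-\delta$,*
$$0\le U-\mathbb E_\xi\Phi(p_{s,a},q_{s,a})\le O_\delta\Big(\mathbb E_\xi\,\mathbb E\,\Phi\big((\hat q_{s,a})_n,q_{s,a}\big)+B/\sqrt T\Big).$$

*Proof.* Write $p_t,q_t$ for the two laws at sample $t$. Apply Lemma 4 to each set $A$ with $x_0=q_t(A)$, and let $\ell_t$ be the sum of the resulting statistics with weights $c_A$. Put
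$$\Psi_t=\sum_Ac_A\psi_n(q_t(A)),\qquad\hat\Psi=\frac1T\sum_t\Psi_t.$$
Both are observable. By (2), $\Psi_t\le2\,\mathbb E\,\Phi((\hat q_t)_n,q_t)\le2B$.

Condition on the sampled state-action pairs. The bias of $\ell_t$ for $\Phi(p_t,q_t)$ is $O(\Psi_t)$. Its signed linear terms sum to at most $B$ in absolute value, since they all use the same empirical law. Its remaining terms have $L^2$ norm $O(T^{1/4}\Psi_t)$. The average $\hat\ell=T^{-1}\sum_t\ell_t$ therefore has conditional variance
$$O\big(B^2/T+B\hat\Psi/\sqrt T\big)=O\big((\hat\Psi+B/\sqrt T)^2\big).$$

Over the choice of the pairs, $T^{-1}\sum_t\Phi(p_t,q_t)$ and $\hat\Psi$ each have variance $O(B^2/T)$. By Chebyshev's inequality, $U=\hat\ell+c_\delta(\hat\Psi+B/\sqrt T)$ has the stated properties for large enough $c_\delta$. ∎

**Proof of Theorem 3(a).** Apply Lemma 5 to $\Phi(p,q)=\frac12\sum_z|p(z)-q(z)|$, with $B=1$. ∎

**Proof of Theorem 2(a).** We use the standard reduction of transport to trees (Charikar, 2002). Round each latent point to a nearest center of the cover, and write $p',q'$ for the rounded laws. Rounding changes $\mathcal W$ by at most $2h$.

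Every $m$-point metric admits a random tree metric that dominates it and stretches each distance by at most $\lambda=O(\log m)$ in expectation (Fakcharoenphol et al., 2004). On a tree, the Wasserstein distance is the sum, over edges, of the edge length times the absolute difference between the masses on one side. Its expectation over trees is thus a function $\Phi$ as in Lemma 5, and
$$\mathcal W(p',q')\le\Phi(p,q)\le\lambda\,\mathcal W(p',q')\le\lambda.$$
In particular, $\mathbb E\,\Phi(\hat q_n,q)\le\lambda(w_n(q)+2h)$. Apply Lemma 5 and add $2h$ to its output. ∎

**Proof of Theorem 4(a).** Let $L_V$ be the larger of the two values of
$$\mathbb E_\xi\Big|\int\bar V\,d(p_{s,a}-q_{s,a})\Big|,\qquad\bar V\in\{\bar V^{\bar\pi},\bar V^{\bar\pi_b}\}.$$
Then $L_V\le K_VL_P$. Following Lemma 4 of Delgrange et al., put $\Gamma=\mathbb E_\xi|V^{\bar\pi\circ\phi}(s)-\bar V^{\bar\pi}(\phi(s))|$. Subtract the two Bellman equations, bound the importance ratio by $C$, and use stationarity. This gives
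$$\Gamma\le C\,(L_R+\gamma L_V+\gamma\Gamma).$$
The same holds for $\bar\pi_b$, with $1$ in place of $C$. The initial state has stationary mass at least $1/\mathrm{AEL}$. Hence (1) holds with error $\Lambda(L_R+\gamma L_V)\le\zeta$.

To bound $L_V$ from data, replace each successor $s'$ by a coin toss with bias $(1-\gamma)\bar V(\phi(s'))\in[0,1]$. Given $(s,a)$, these tosses are independent with bias $(1-\gamma)\int\bar V\,dp_{s,a}$. The model's corresponding bias is known. Lemma 5 on two outcomes gives an upper confidence bound with excess $O_\delta(n^{-1/2}+T^{-1/2})/(1-\gamma)$. Do this for both value functions, bound $L_R$ by Hoeffding's inequality, and take a union bound. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 3(a) and $w_n(q)\le\min\{1,\sqrt{m/n}\}$.

For the lower bound, call a latent state *ordinary* if it is neither initial nor reset. Let the initial state lead to a fixed ordinary state. Let every ordinary state predict the uniform law on all $m$ states. Ordinary states have stationary mass at least $1/3$, so (2) gives
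$$\bar w_n\gtrsim\min\{1,\sqrt{m/n}\},\qquad\bar w_1\gtrsim1.$$
Theorem 3(b), with a small fixed $\eta$, yields $\sigma^*\gtrsim\bar w_n$.

For the last term, split each prediction $q$ as follows. With probability $\beta$, use a point mass at a draw from $q$; otherwise use $q$ itself. The loss is $\beta\bar w_1$. By Pinsker's inequality, the ideal data for $\beta=1/2$ and $\beta=1/2+1/(10\sqrt T)$ are within $0.15$ in TV. Lemma 1 now gives $\sigma^*\gtrsim T^{-1/2}$. ∎
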